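# Which Selection Rules Can Join a Nearest-Neighbor Team? A Converse Theorem for Directed Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-integrator agents in $\mathbb R^m$, $m\ge2$, that choose their velocities from finite action sets, and ask whether the choice has to be made by the nearest-neighbor map. We allow any rule that has piecewise $C^1$ switching surfaces (walls) and a bounded dead zone, and that obeys a sector inequality. All such rules give practical consensus on connected undirected graphs. Call a rule *safe* if one agent using it cannot produce an unbounded solution in any strongly connected weighted digraph whose other agents apply nearest-neighbor control with finite action sets. We prove that a rule is safe if and only if each wall is perpendicular to the jump of the action across it. A single oblique point yields a network with a solution in which the whole team travels to infinity. Consequently, on a minimal set of $m+2$ actions, the nearest-neighbor map is the only safe rule with connected cells, up to a gain and a bias.

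## I. Introduction

Actuators with a few operating points force an agent to round its control input. Consensus under rounding has mostly been studied for scalar quantizers [4], [5]. When the number of actions matters, rounding each coordinate is wasteful. It was shown in [2], [3] that $m+2$ actions practically stabilize a class of passive systems with $m$ inputs, if the controller applies the action nearest to the desired input. Almuzakki and Jayawardhana [1] carried this approach to consensus and formation control on undirected graphs, with a different action set for each agent.

The consensus argument of [1] uses little about the nearest-neighbor map. It needs only that the dead zone is bounded and that the chosen action makes an acute angle with the desired input. Many other rules on the same actions have these properties. An agent could, for instance, rest while its input is short and otherwise take the best-aligned action. This raises the question of whether anything singles out the *nearest* action.

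Earlier work that we know of gives convergence conditions for prescribed classes of nonlinearities. For scalar agents on digraphs, sign preservation is essentially enough [6]. Vector signum laws on undirected graphs are treated in [7]. A gradient structure is used as a sufficient condition in [8], and in [9, Remark 2] for locally Lipschitz actuation on undirected graphs. Closest in spirit are two results from input-output theory. Zames–Falb multipliers fail for general multivariable monotone nonlinearities but remain valid for gradients [10], and stability against all passive partners forces passivity [11]. Neither constructs a destabilizing partner out of finite-action agents and nonnegative weights.

In this letter, we show that directed networks do single out the nearest action. Within the class of rules in Section II-C, we obtain the following.

1. If a wall is not perpendicular to the jump of the action at some point, then one agent using the rule can carry a strongly connected team of nearest-neighbor agents to infinity (Proposition 2). This is the main result.
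2. Perpendicular walls are therefore necessary and sufficient for safety. On $m+2$ actions with connected cells, this leaves only the nearest-neighbor map with a gain and a bias (Proposition 3).
3. For planar four-action rules with convex cells and threefold symmetry, rotated copies of a single agent already force the nearest-neighbor map (Proposition 4).

Sufficiency is the routine direction. For necessity, we show that an oblique wall amplifies a small oscillation, and that nearest-neighbor followers can use this oscillation to get arbitrarily far *ahead* of the agent they follow.

Section II fixes the model and the class of rules. Section III contains the characterization and its proof. Section IV treats planar examples, and Section V concludes.

## II. Preliminaries and Problem Formulation

**Notation:** Throughout, $m\ge2$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\operatorname{conv}S$, $\operatorname{int}S$ and $\overline S$ for the convex hull, interior and closure of $S$. The Krasovskii regularization of a finite-valued map $q$ is $\mathcal Kq(y)=\bigcap_{\delta>0}\operatorname{conv}\{q(y'):\|y'-y\|<\delta\}$.

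### A. Multi-Agent Consensus

A *network* consists of $N$ agents with positions $x_i\in\mathbb R^m$, finite-valued maps $q_i$, and weights $a_{ij}\ge0$. A *solution* is a locally absolutely continuous function on $[0,\infty)$ that satisfies, almost everywhere,
$$\dot x_i\in\mathcal Kq_i(y_i),\qquad y_i=\sum_{j}a_{ij}(x_j-x_i).\tag{1}$$
Agent $i$ *observes* agent $j$ if $a_{ij}>0$. The network is *rooted* if some agent can be reached from all others along observations. It is *strongly connected* if every agent can be so reached.

*Practical consensus* means that $\limsup_{t\to\infty}\max_{i,j}\|x_i-x_j\|$ has a bound independent of the solution. In a rooted network the Laplacian has a one-dimensional kernel, so a bound on the inputs $y_i$ gives a bound on all $\|x_i-x_j\|$.

### B. Nearest-Neighbor Map

As in [1], every action set satisfies the following condition.

**(A1)** $\mathcal U\subset\mathbb R^m$ is finite, $0\in\mathcal U$, and $0\in\operatorname{int}\operatorname{conv}\mathcal U$.

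Such a set has at least $m+2$ elements, and it is *minimal* if it has exactly $m+2$. The nearest-neighbor map is
$$\phi_{\mathcal U}(y)=\arg\min_{u\in\mathcal U}\|u-y\|=\arg\max_{u\in\mathcal U}\big\{\langle u,y\rangle-\tfrac12\|u\|^2\big\}.\tag{2}$$
A *nearest-neighbor agent* uses a selection of $\phi_{\mathcal U}$ for some $\mathcal U$ satisfying (A1). However ties are broken, its regularization is $\operatorname{conv}\phi_{\mathcal U}(y)$.

### C. Selection Rules

A *rule* is a map $q:\mathbb R^m\to\mathcal U$. Its *cells* are the sets $C_u=\operatorname{int}q^{-1}(u)$. A point is a *wall point* if a $C^1$ hypersurface through it divides one of its neighborhoods into two parts that lie in different cells $C_{u_+}$ and $C_{u_-}$. The wall point is *oblique* if $u_+-u_-$ is not normal to the hypersurface there.

A rule is *admissible* if it satisfies the next two conditions.

**(A2)** $C_0$ is bounded, and there is $\gamma>0$ with $\langle q(y),y\rangle\ge\gamma\|q(y)\|$ for all $y$.

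**(A3)** Each cell has finitely many components, and $q^{-1}(u)\subset\overline{C_u}$. Outside a closed set $\Sigma$ of zero $(m-1)$-dimensional Hausdorff measure, every point lies in a cell or is a wall point.

Condition (A3) holds for polyhedral and semialgebraic partitions in which ties go to an adjacent cell. Nearest-neighbor maps satisfy (A2) by [1, Lemmas 1 and 2].

An admissible rule vanishes near the origin, and $\mathcal Kq(y)=\operatorname{conv}\{u:y\in\overline{C_u}\}$. Hence
$$\langle v,y\rangle\ge\gamma\|v\|\quad\text{for all }v\in\mathcal Kq(y),\tag{3}$$
and $0\in\mathcal Kq(y)$ only if $y\in\overline{C_0}$.

Undirected graphs cannot tell admissible rules apart. If $a_{ij}=a_{ji}$, then, as in [1], the function $V=\frac14\sum_{i,j}a_{ij}\|x_i-x_j\|^2$ satisfies
$$\dot V=-\sum_i\langle y_i,\dot x_i\rangle\le-\gamma\sum_i\|\dot x_i\|,$$
with $\gamma$ the least of the agents' constants. So $x$ converges to a point at which $0\in\mathcal Kq_i(y_i)$ for all $i$. On a connected graph this is practical consensus.

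We call an admissible rule $q$ **safe** if all solutions are bounded in every strongly connected network in which one agent uses $q$ and the others are nearest-neighbor agents. The problem is to determine the safe rules.

## III. Main Results

We start with a technical lemma. A *potential* of $q$ is a Lipschitz function $h$ with $h(0)=0$ and $\nabla h=u$ on each cell $C_u$. The maximum in (2) is a potential of the nearest-neighbor map. For convex cell complexes, the link between perpendicular walls and piecewise affine functions is classical [12].

**Lemma 1.** *An admissible rule has a potential if and only if it has no oblique wall point. A potential $h$ is nonnegative and takes finitely many values on $\overline{C_0}$. Along any Lipschitz curve $y(t)$, for almost every $t$,*
$$\tfrac{d}{dt}h(y(t))=\langle v,\dot y(t)\rangle\quad\text{for all }v\in\mathcal Kq(y(t)).\tag{4}$$

*Proof.* Near a wall point, a potential is given by two affine functions with gradients $u_\pm$ that agree on the hypersurface. Thus $u_+-u_-$ is normal to it.

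Conversely, suppose that no wall point is oblique. The distribution $T=\partial_jq^k-\partial_kq^j$, formed from two components of $q$, vanishes in the cells. It also vanishes near wall points, because the jump of $q$ is normal. So it is supported on $\Sigma$.

Given a test function $\psi$, cover $\Sigma\cap\operatorname{supp}\psi$ by finitely many balls whose radii have arbitrarily small $\sum r_l^{m-1}$. This gives smooth cutoffs $\chi$, equal to one near that set, with arbitrarily small $W^{1,1}$ norm. Since $q$ is bounded, $T(\psi)=T(\chi\psi)$ is arbitrarily small. Hence $T=0$, and the Poincaré lemma gives a potential.

The closures of the finitely many components of the cells cover $\mathbb R^m$, and $h$ is affine on each. In particular, $h$ takes finitely many values on $\overline{C_0}$. If $A$ is a component of $C_u$, then $h(y(t))-\langle u,y(t)\rangle$ is constant on $\{t:y(t)\in\overline A\}$, so its derivative vanishes almost everywhere on that set. This proves (4). Applying (4) and (3) along rays from the origin gives $h\ge0$. $\square$

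### A. Rules With a Potential

The next proof adapts a Lyapunov function that is standard for saturated consensus; see [9] and, for digraphs, [13].

**Proposition 1.** *Suppose that every agent of a network uses an admissible rule with a potential. Then every solution is constant after a finite time. If the network is rooted, it reaches practical consensus.*

*Proof.* We use induction over the strongly connected components. Let $S$ be a component, and suppose that all agents outside $S$ that are observed from $S$ have stopped by time $t_0$. Let $p$ be a positive left null vector of the Laplacian of $S$, and put $\beta_i=\sum_{j\notin S}a_{ij}$.

Let $h_i$ be the potentials and $H=\sum_{i\in S}p_ih_i(y_i)$. By (4), for almost every $t\ge t_0$ we have $\dot H=-D(\dot x)$, where
$$D(v)=\tfrac12\sum_{i,j\in S}p_ia_{ij}\|v_i-v_j\|^2+\sum_{i\in S}p_i\beta_i\|v_i\|^2 .$$

Let $Q(t)=\prod_{i\in S}\mathcal Kq_i(y_i(t))$. We claim that $v\in Q(t)$ and $D(v)=0$ imply $v=0$. Indeed, all $v_i$ equal one vector $\bar v$, which is zero if some $\beta_i>0$. If all $\beta_i=0$, then $\sum p_iy_i=0$, and (3) gives $0=\sum p_i\langle\bar v,y_i\rangle\ge\gamma\|\bar v\|\sum p_i$.

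The compact set $Q(t)$ takes only finitely many values. Hence there is $D_0>0$ such that $D\ge D_0$ on $Q(t)$ whenever $0\notin Q(t)$. When $0\in Q(t)$, Lemma 1 places $H(t)$ in a fixed finite set.

If the nonincreasing function $H\ge0$ were not eventually constant, it would eventually avoid this finite set. It would then decrease at rate at least $D_0$ forever, which is impossible. So eventually $D(\dot x)=0$, and $S$ stops. At rest, each $y_i$ lies in the closure of the bounded zero cell of $q_i$. $\square$

### B. Trajectories of Nearest-Neighbor Followers

Fix nonzero vectors $d,\Delta\in\mathbb R^m$. A *signal* is a continuous, 1-periodic, piecewise affine function $X$ with finitely many pieces per period. It represents the trajectory $td+X(t)$. A *translate* of $X$ is $X$ plus a constant. We write $\operatorname{Var}\dot X$ for the sum of the norms of the jumps of $\dot X$ in one period.

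A signal $Z$ *follows* a signal $W$ if, for some action set $\mathcal U$ and some $a>0$,
$$d+\dot Z\in\operatorname{conv}\phi_{\mathcal U}\big(a(W-Z)\big)\quad\text{almost everywhere}.$$
This relation is preserved when both signals are translated or delayed together.

**Lemma 2.** *Let $K$ be a finite subset of the sphere with center $c$ and radius $r\ge0$. Let $Z,\nu$ be signals and $\lambda>0$. Suppose that, almost everywhere,*
$$\dot Z\in\operatorname{conv}K,\qquad\langle\nu,\dot Z\rangle=\max_{k\in K}\langle\nu,k\rangle,\tag{5}$$
$$\lambda\big(\|d+c\|^2-r^2\big)+2\langle\nu,d+\dot Z\rangle\ge0.\tag{6}$$
*Then $Z$ follows $Z+\nu+\lambda(d+c)$. In particular:*

*(a) Let $e$ be a unit vector not parallel to $d$, and let $g$ be a scalar signal with $g_-\le\dot g\le g_+$. Suppose that $\dot g=g_\pm$ almost everywhere on the set where $\pm\langle\nu,e\rangle>0$. Then $ge$ follows $ge+\nu+b$ for some constant $b$. Its norm is bounded in terms of $d$, $e$ and an upper bound on $|g_\pm|$ and $\sup\|\nu\|$.*

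*(b) A constant $b'$ follows a constant $b$ whenever $\langle b-b',d\rangle>0$.*

*Proof.* Take $a=1/\lambda$, so that the input is $y=d+c+\nu/\lambda$. For $u\in d+K$,
$$\|y\|^2-\|y-u\|^2=\|d+c\|^2-r^2+\tfrac2\lambda\langle\nu,u\rangle .$$
By (5), $d+\dot Z$ is a convex combination of the points of $d+K$ nearest to $y$. By (6), these points are at least as near as $0$. Let $\mathcal U$ consist of $d+K$, the origin, and the vertices of a large simplex centered at the origin. Since $y$ is bounded, the simplex can be chosen so that its vertices are never nearest. This proves the first claim.

For (a), let $d^\perp\ne0$ be the component of $d$ orthogonal to $e$. Take $K=\{g_-e,g_+e\}$, $c=\frac12(g_-+g_+)e+Md^\perp$ and $\lambda=1$. Then
$$\|d+c\|^2-r^2\ge2M\|d^\perp\|^2-\tfrac14(g_+-g_-)^2,$$
so (6) holds for large $M$.

For (b), take $K=\{0\}$, $c=0$ and $\nu=b-b'-\lambda d$. For small $\lambda$, (6) holds strictly. $\square$

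For $\alpha<\beta<\alpha+1$ and $\ell=\beta-\alpha$, let $f_{\alpha,\beta}$ be the zero-mean triangular wave with slope $1-\ell$ on $(\alpha,\beta)$ and slope $-\ell$ on $(\beta,\alpha+1)$. Its slope jumps by $+1$ at $\alpha$ and by $-1$ at $\beta$, and $f_{\beta,\alpha+1}=-f_{\alpha,\beta}$. Put $f=f_{0,1/2}$.

Let $\mathcal P$ be the smallest convex set of signals that contains $f\Delta$ and every signal that follows one of its members. Thus $W\in\mathcal P$ exactly when there is a finite list $X_1=f\Delta,X_2,\dots,X_N$ such that:

- each $X_i$ with $i\ge2$ follows a convex combination of $X_1,\dots,X_{i-1}$;
- $W$ is a convex combination of $X_1,\dots,X_N$.

The next lemma shows that followers can produce every small oscillation, if we do not prescribe its mean.

**Lemma 3.** *(a) For each unit vector $e$ not parallel to $d$, the set $\mathcal P$ contains a translate of $f\langle\Delta,e\rangle e$.*

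*(b) There are $\epsilon,B>0$ such that every signal $G$ with $\operatorname{Var}\dot G\le\epsilon$ has a translate in $\mathcal P$ whose mean has norm at most $B$.*

*Proof.* Part (a) is Lemma 2(a) with $g=f\langle\Delta,e\rangle$ and $\nu=f\Delta-ge$, which is orthogonal to $e$.

For (b), choose an orthonormal basis $e_1,\dots,e_m$ with $\langle\Delta,e_j\rangle>0$ and no $e_j$ parallel to $d$. Suppose that $\mathcal P$ contains a translate of $\theta f_{\alpha,\beta}e_j$, where $0<\theta\le\|\Delta\|$.

For $\beta\le\beta'<\alpha+1$, let $g$ be the signal that is affine on $[\alpha,\beta']$ and equals $\theta f_{\alpha,\beta}$ on $[\beta',\alpha+1]$. It is a translate of $\theta(\ell/\ell')f_{\alpha,\beta'}$, where $\ell'=\beta'-\alpha$. The difference $\theta f_{\alpha,\beta}-g$ is nonnegative on the interval where $g$ rises and zero elsewhere. By Lemma 2(a), $\mathcal P$ contains a translate of $ge_j$.

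So we can delay the corner $\beta$, at the cost of a factor $\ell/\ell'$ in amplitude and a uniformly bounded change of the mean. By symmetry, we can delay the corner $\alpha$ to any $\alpha'\in[\alpha,\beta)$, with factor $(1-\ell)/(1-\ell')$, where now $\ell'=\beta-\alpha'$.

Starting from $\ell=1/2$, two such moves delay both corners by any amount up to $1/4$. Eight moves therefore give any delay of $f$, and one more gives any $f_{\alpha,\beta}$. Each of these moves has a factor in $[1/2,1]$. Using (a), we obtain $\theta_0,B>0$ such that, for all $\alpha,\beta,j$, the set $\mathcal P$ contains $\theta f_{\alpha,\beta}e_j+b$ for some $\theta\ge\theta_0$ and $\|b\|\le B$.

The signals that have a translate in $\mathcal P$ with mean of norm at most $B$ form a convex set. The family $\{f_{\alpha,\beta}\}$ is closed under negation, so this set contains $0$ and all $\theta_0f_{\alpha,\beta}e_j$.

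Finally, the slope jumps of a scalar signal $g$ sum to zero. Pairing positive with negative jumps writes $g$ as a constant plus a nonnegative combination of waves $f_{\alpha,\beta}$, with total coefficient $\frac12\operatorname{Var}\dot g$. Applying this to each component of $G$ proves (b) with $\epsilon=2\theta_0/m$. $\square$

In a strongly connected team, not every agent can trail the agents it observes. The key step is to show that followers can overtake. We pass a thin figure-eight motion along a chain of agents. Each of them advances by order $1/n$ and loses a fraction of order $1/n^2$ of the amplitude.

**Lemma 4.** *The set $\mathcal P$ contains every constant signal.*

*Proof.* Let $e=d/\|d\|$, and let $e'$ be a unit vector orthogonal to $e$. Put
$$r=\min\{\|d\|,\epsilon/(4\pi)\},\qquad\rho=r/(8\|d\|).$$
Choose a smooth, even, 1-periodic function $\vartheta$ that is nonincreasing on $[0,1/2]$ and satisfies
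$$\vartheta(t+\tfrac12)=-\vartheta(t),\qquad\vartheta(0)=\arccos(-\rho),\qquad\mu:=-\int_0^1\cos\vartheta\,dt>0 .$$
A square wave with short smooth transitions will do. Put $w=(\cos\vartheta)e+(\sin\vartheta)e'$, so that $\langle w,e\rangle\ge-\rho$.

For even $n$, let $w_k=w(k/n)$. By symmetry, $\frac1n\sum_{k=1}^nw_k=-\mu_ne$, where $\mu_n\to\mu$. Take $n$ so large that $\mu_n>0$ and consecutive sampled angles differ by at most $\pi/2$.

Define two signals that are affine on each $I_k=[(k-1)/n,k/n]$. The signal $F$ has mean zero and slope $w_k+\mu_ne$ on $I_k$. The signal $\nu$ has the values $\nu(k/n)=(w_k+w_{k+1})/(2n)$, and hence has mean $-\mu_ne/n$.

*Step 1: one follower advances.* We claim that, for $r/2\le s\le r$, every translate of $s(F+\nu)$ is followed by the translate of $sF$ whose mean is larger by $s\mu_ne/(2n)$.

Apply Lemma 2 to $sF$ and $s\nu$, with $c=s\mu_ne$, $K=\{c+sw_k\}_k$ and radius $s$. By evenness and monotonicity of $\vartheta$, no sample lies on the open arc between $w_k$ and $w_{k+1}$. So $\langle w_k+w_{k+1},w_j\rangle$ is largest at $j=k$ and $j=k+1$. On $I_k$, the vector $\nu$ is a nonnegative combination of the two vectors $w_k+w_{k\pm1}$, and (5) follows.

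Next, $s\le\|d+c\|\le2\|d\|$, and
$$\big\langle\tfrac12(w_k+w_{k\pm1}),\,d+c+sw_k\big\rangle\ge-2\rho\|d\|+\tfrac s2\ge0 .$$
Thus (6) holds for every $\lambda>0$. Choose $\lambda$ so that $\lambda(d+c)=s\mu_ne/(2n)$. The signal followed by $sF$ then has mean $-s\mu_ne/(2n)$, which proves the claim.

*Step 2: the leader is almost a time shift of the follower.* Let $E(t)=F(t)+\nu(t)-F(t+1/n)$. Then
$$E(k/n)=\frac{w_k-w_{k+1}}{2n}-\frac{\mu_n}{n}e ,$$
so the slope of $E$ on $I_k$ is $-\frac12(w_{k+1}-2w_k+w_{k-1})$. Its jumps are halves of third differences of the samples. Hence $\operatorname{Var}\dot E\le\max\|w'''\|/(2n^2)$.

Put $\eta=r\max\|w'''\|/(2\epsilon n^2)$, which is less than $1/2$ for large $n$. Lemma 3(b) applies to every delay of $sE/\eta$ with $0<s\le r$.

*Step 3: iteration.* Let $J=\lfloor1/(2\eta)\rfloor$ and $s_j=r(1-\eta)^j$, so that $s_j\ge r/2$ for $j\le J$. We construct, for $0\le j\le J$,
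$$Z_j(t)=s_jF(t-j/n)+b_j\in\mathcal P,\qquad\langle b_j,e\rangle+B\ge\frac{js_j\mu_n}{2n}.\tag{7}$$
Since $\operatorname{Var}(r\dot F)\le4r\vartheta(0)\le\epsilon$, Lemma 3(b) provides $Z_0$.

Given $Z_j$ with $j<J$, let $G\in\mathcal P$ be a translate of $\eta^{-1}s_{j+1}E(t-(j+1)/n)$ whose mean $\bar G$ has norm at most $B$. Then $(1-\eta)Z_j+\eta G$ lies in $\mathcal P$ and is a translate of $s_{j+1}(F+\nu)(t-(j+1)/n)$. By Step 1, it has a follower $Z_{j+1}$ with
$$b_{j+1}=(1-\eta)b_j+\eta\bar G+\frac{s_{j+1}\mu_n}{2n}e .$$
This gives (7) for $j+1$.

Now average $Z_J$ with the translate of $-Z_J$ supplied by Lemma 3(b). The result is a constant $b\in\mathcal P$ with
$$\langle b,e\rangle\ge\frac{Jr\mu_n}{8n}-B.$$
Since $J$ grows like $n^2$, the right side tends to infinity with $n$. By Lemma 2(b), every constant follows one of these constants. $\square$

### C. Rules With an Oblique Wall

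**Proposition 2.** *Let $q$ be an admissible rule with an oblique wall point between $C_{u_+}$ and $C_{u_-}$. Then $d=\frac12(u_++u_-)$ is nonzero. There is a strongly connected network, in which agent 1 uses $q$ and all others are nearest-neighbor agents, that has a solution*
$$x_i(t)=td+X_i(t),\qquad i=1,\dots,N,$$
*with every $X_i$ periodic.*

*Proof.* Let $y_0$ be the oblique point. By (3), $\langle d,y_0\rangle\ge\frac\gamma2(\|u_+\|+\|u_-\|)>0$, so $d\ne0$. We use Section III-B with this $d$ and with $\Delta=u_+-u_-$.

Near $y_0$, choose a $C^1$ function $\chi$ that is positive in $C_{u_+}$, negative in $C_{u_-}$, and has a unit gradient $\mathbf n$ at $y_0$. By assumption, $\mathbf n$ is not parallel to $\Delta$.

*Step 1: the oblique wall leaves a margin.* Let $\mathcal O$ be the open ball with diameter $[0,\Delta]$. The points $\langle\Delta,e\rangle e$ in Lemma 3(a) are dense in its boundary, so their convex hull contains $\mathcal O$. Thus $\mathcal P$ contains a translate of $fp$ for every $p\in\mathcal O$.

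The hyperplane through $\Delta$ with normal $\mathbf n$ is not tangent to this ball. It therefore contains a point $p=\Delta+\omega\in\mathcal O$, where $\langle\omega,\mathbf n\rangle=0$. Choose $\theta\in(0,1)$ with $p/(1-\theta)\in\mathcal O$. Then
$$fp+G\in\mathcal P\quad\text{for every signal }G\text{ with }\operatorname{Var}\dot G\le\theta\epsilon/2.\tag{8}$$
To see this, combine a translate of $fp/(1-\theta)$, a translate of $2G/\theta$, and a constant, with weights $1-\theta$, $\theta/2$ and $\theta/2$. The second signal comes from Lemma 3(b). By Lemma 4, the constant can be chosen to give the required mean.

*Step 2: a small loop across the wall.* By the implicit function theorem, for small $a>0$ there is $\omega_a$ with $\chi(y_0+a\omega_a/4)=0$ and $\omega_a\to\omega$ as $a\to0$. With $\sigma=\theta\epsilon/8$, put
$$y(t)=y_0+a\big(f(t)+\tfrac18\big)\omega_a+a\sigma f\big(t+\tfrac14\big)\mathbf n .$$
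Then $\chi(y(0))=\chi(y(1/2))=0$. Uniformly away from the corners of the signal,
$$\tfrac d{dt}\chi(y(t))=a\big(\sigma\dot f(t+\tfrac14)+o(1)\big)\quad\text{as }a\to0,$$
and $|\dot f|=1/2$. So, for small $a$, $\chi(y(t))$ is positive on $(0,1/2)$ and negative on $(1/2,1)$. This means that
$$q(y(t))=d+\dot f(t)\Delta\quad\text{for }t\notin\tfrac12\mathbb Z.\tag{9}$$

The signal $W=f\Delta+y/a$ has the form $fp+G$, with $\operatorname{Var}\dot G\le2\|\omega_a-\omega\|+2\sigma$. For small $a$, (8) gives $W\in\mathcal P$.

*Step 3: closing the network.* Take a list $X_1=f\Delta,X_2,\dots,X_N$ that produces $W=\sum_j\lambda_{1j}X_j$. For $i\ge2$, the signal $X_i$ follows a convex combination $\sum_{j<i}\lambda_{ij}X_j$, with some action set and some gain $a_i$. Give agent $i$ that action set and the weights $a_{ij}=a_i\lambda_{ij}$. Give agent 1 the rule $q$ and the weights $a_{1j}=a\lambda_{1j}$ for $j\ne1$.

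Along $x_i=td+X_i$, the input of agent 1 is $a(W-X_1)=y$. By (9) and the definition of following, (1) holds for every agent.

Each agent $i\ge2$ observes an earlier agent, so agent 1 can be reached from all agents. Deleting the agents that cannot be reached from agent 1 changes no remaining input and leaves a strongly connected network. $\square$

*Remark 1.* The solution does not depend on regularizing the agents separately in (1). The constant used in (8) can be taken to be the signal of an agent $i_0$ from Lemma 2(b), whose input stays inside one cell. In a strongly connected network, the map $x\mapsto(y_i)_{i\ne i_0}$ is onto. Hence, along our solution, (1) coincides with both the Krasovskii and the Filippov regularization of the whole closed loop.

*Remark 2.* Add a nearest-neighbor agent that observes agent 1 and whose actions are all shorter than $d$. The network is still rooted, and the distance between these two agents grows linearly. Thus an oblique wall also destroys practical consensus on some rooted network.

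### D. Characterization of Safe Rules

**Proposition 3.** *Let $q:\mathbb R^m\to\mathcal U$ be admissible.*

*(a) The rule $q$ is safe if and only if it has no oblique wall point, that is, if and only if it has a potential. In any network made of safe rules, every solution stops in finite time.*

*(b) Suppose that $\mathcal U$ is minimal and the cells of $q$ are connected. Then $q$ is safe if and only if there are $\kappa>0$ and $b\in\mathbb R^m$ such that $q(y)\in\phi_{\mathcal U}(\kappa y+b)$ for all $y$.*

*Proof.* Part (a) follows from Lemma 1 and Propositions 1 and 2.

In (b), a rule of the stated form has a potential, obtained from the maximum in (2) by an affine substitution and normalization. It is therefore safe.

Conversely, let $q$ have a potential $h$, and write $\mathcal U=\{0,u_0,\dots,u_m\}$. By (A1), any $m$ of the $u_k$ are linearly independent. Up to scale there is exactly one relation $\sum_k\alpha_ku_k=0$, and we may take all $\alpha_k>0$.

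For each $k$, choose $\xi_k$ with $\langle u_j,\xi_k\rangle<0$ for all $j\ne k$. Then $\langle u_k,\xi_k\rangle>0$. By (A2), for every $y$ we have $q(y+t\xi_k)=u_k$ for all large $t$. In particular, no cell is empty.

Since the cells are connected, $h=0$ on $\overline{C_0}$, and $h$ equals an affine function $l_k(y)=\langle u_k,y\rangle-c_k$ on $\overline{C_{u_k}}$. By (4), the function $t\mapsto(h-l_k)(y+t\xi_k)$ is nonincreasing. It is eventually zero, so $h\ge l_k$ everywhere. Together with $h\ge0$, this gives
$$h=\max\{0,l_0,\dots,l_m\},$$
and $q(y)$ is an action whose affine function attains the maximum. Since $h$ vanishes near the origin, every $c_k$ is positive.

Put $\kappa=\sum_k\alpha_k\|u_k\|^2\big/\big(2\sum_k\alpha_kc_k\big)>0$. The vector $(\frac12\|u_k\|^2-\kappa c_k)_k$ is orthogonal to $(\alpha_k)_k$, so it equals $(\langle u_k,b\rangle)_k$ for some $b$. Then
$$\kappa\,l_k(y)=\langle u_k,\kappa y+b\rangle-\tfrac12\|u_k\|^2,$$
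and (2) completes the proof. $\square$

## IV. Examples

Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{2\pi\mathrm i/3}$ and $\mathcal U=\{0,1,\zeta,\zeta^2\}$. The simulations in [1] use rotated and scaled copies of this set.

Consider the rule from the Introduction, which rests when $|y|<R$ and otherwise takes the best-aligned nonzero action. It is admissible for every $R>0$. For $R=1/2$ it differs from $\phi_{\mathcal U}$ only in that the triangular dead zone is replaced by its inscribed disc. All but finitely many points of the circle are oblique, so the rule is unsafe for every $R$. In contrast, a componentwise ternary quantizer in any orthonormal frame has a potential and is safe. It uses nine actions instead of four.

The partners in Proposition 2 are built for the given rule. For symmetric rules on $\mathcal U$, no special partners are needed. A *rotated copy* of $q$ is a rule $y\mapsto\xi q(\xi^{-1}y)$ with $|\xi|=1$. The following proof uses the symmetry reduction familiar from cyclic pursuit with an offset angle [14].

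**Proposition 4.** *Let $q$ be an admissible rule on $\{0,1,\zeta,\zeta^2\}$ whose cells are convex and satisfy $C_{\zeta u}=\zeta C_u$. If $q(y)\in\phi_{\mathcal U}(\kappa y)$ for some $\kappa>0$ and all $y$, then all solutions of all networks of rotated copies of $q$ stop in finite time. Otherwise, some weighted ring of rotated copies has a nonconstant periodic solution.*

*Proof.* The first claim follows from Proposition 1. For the second, let $\Gamma=\overline{C_1}\cap\overline{C_\zeta}$. By (3), its points are nonzero and have arguments in $(\pi/6,\pi/2)$.

Suppose first that some $y_*\in\Gamma$ has argument $\pi/3+\alpha$ with $\alpha\ne0$. The segment from $\zeta^{-1}y_*$ to $y_*$ lies in $\overline{C_1}$, and its direction has argument $\pi/2+\alpha$. Hence
$$\mu=\operatorname{sign}(\alpha)\,(1-\zeta^{-1})\,y_*$$
has negative real part. Traversing the triangle with vertices $\zeta^ky_*$ in the appropriate direction, one side per unit time, gives a periodic solution of $\dot y\in\mu\,\mathcal Kq(y)$.

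Let $\xi=e^{2\pi\mathrm i/N}$. The numbers $\xi^{\pm1}-1$ have arguments $\pm(\pi/2+\pi/N)$. So, for large $N$,
$$\mu=a_+(\xi-1)+a_-(\xi^{-1}-1)\quad\text{with }a_\pm>0.$$
Let agent $j\in\mathbb Z/N\mathbb Z$ use the copy rotated by $\xi^j$ and observe agents $j\pm1$ with weights $a_\pm$. Then $x_j=\xi^jy/\mu$ has input $\xi^jy$ and solves (1).

It remains to show that, if $\Gamma$ lies on the ray of argument $\pi/3$, then $q$ has the nearest-neighbor form. Every large circle is connected and is covered by the three sets $\overline{C_{\zeta^k}}$. By symmetry, it meets $\Gamma$. Hence $\Gamma=\{se^{\mathrm i\pi/3}:s\ge s_0\}$ for some $s_0>0$. By convexity, $\overline{C_1}$ contains $\operatorname{conv}(\Gamma\cup\zeta^{-1}\Gamma)$, which is the Voronoi cell of $1$ scaled by $s_0$. The same holds for $\zeta$ and $\zeta^2$.

The endpoint $b$ of $\Gamma$ is not in $\overline{C_{\zeta^2}}$, by (3). Suppose it were not in $\overline{C_0}$ either. Then a small disc around $b$, with $\Gamma$ removed, would be a connected set partitioned by $\overline{C_1}$ and $\overline{C_\zeta}$. Both meet this set, which is a contradiction.

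So $\overline{C_0}$ contains $b$, $\zeta b$ and $\zeta^2b$, and with them the scaled Voronoi cell of $0$. The four scaled Voronoi cells tile the plane, so they are the closures of the cells of $q$. Therefore $q(y)\in\phi_{\mathcal U}(y/s_0)$. $\square$

## V. Conclusion

Among admissible rules in dimension at least two, those that can join every directed nearest-neighbor team are exactly those with perpendicular walls. On a minimal action set with connected cells, this determines the rule up to a gain and a bias. Undirected graphs reveal nothing of this constraint.

The network in Proposition 2 has tuned weights, and some of its agents may have many actions. We do not claim that its unbounded solution is attracting. It remains open whether the partners can always be taken minimal, and whether Proposition 4 holds, with a bias allowed, without the symmetry assumption.
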